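# Minimax Regret of Online Pricing for Network Revenue Management with Reusable Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a firm that sells $J$ products, each served by a sequence of reusable resources, and learns over $T$ periods which of $X$ price vectors to post. For networks that are stable under every price, Jia, Shi, and Shen (2022) gave a regret bound of $\tilde O(J\sqrt{XT})$ and asked whether the dependence on $J$ can be improved. We show that the minimax regret over long horizons is $\Theta(\sqrt{JXT})$, with no logarithmic factor. The upper bound needs no product-form demand and allows either cyclic routes or non-exponential service times. We then drop stability. If the firm may decline requests, the minimax regret on acyclic networks of bounded depth and bounded load is $\tilde\Theta(J\sqrt{XT})$ when $X\gtrsim\ln J$. If it may only post prices, every policy has regret $\Omega(T^{2/3})$ on some instance.

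## 1 Introduction

In network revenue management (NRM) with reusable resources, a sale occupies capacity for a while and then returns it. Cloud computing is a standard example. Learning in such a system is complicated by the fact that customers attracted by one price are still present when the next is posted. This paper determines how the cost of learning grows with the number of products, and shows that the answer depends on whether a price can overload the network.

### 1.1 Problem Description

In each period the firm posts a price vector from a finite menu. Requests arrive at price-dependent Poisson rates. Each customer visits the resources on her product's route, waits when they are busy, and pays a lump sum. The firm knows neither the demand rates nor the service laws. Its regret is the revenue it loses relative to the best dynamic policy that knows them.

### 1.2 Main Results and Contributions

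We refer to Jia, Shi, and Shen (2022) as JSS. As in their bound, prices and per-product demand rates are of constant order. The table gives leading terms. Its second row treats network depth and maximum load as constants.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Every price stable (JSS: $\tilde O(J\sqrt{XT})$) | $O(\sqrt{JXT})$, Theorem 1 | $\Omega(\sqrt{JXT})$, Theorem 3 |
| Overload possible, requests may be declined | $\tilde O(J\sqrt{XT})$, Theorem 2 | $\Omega(J\sqrt{XT/\ln J})$, Theorem 4 |
| Overload possible, prices only | not studied | $\Omega(T^{2/3})$, Theorem 5 |

**(Modeling.)** We do not use the product-form demand or change-of-rates assumptions of JSS. On acyclic networks, service times may be non-exponential and product-dependent. We also treat menus that overload the network, so that capacity constraints bind and the best policy may have to mix prices.

**(Algorithm.)** For stable menus we apply an index rule to the total revenue booked in a period, instead of adding $J$ confidence radii. For general menus we solve an optimistic linear program (LP) and then throttle each flow according to the uncertainty in its service times. Throttling keeps queues short, so service observations return in time to be useful.

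**(Regret Analysis.)** We replace mixing times by a sojourn time bound that holds under adaptive price changes. The lower bound under overload embeds the estimation of a nonsmooth functional in the pricing problem. It shows that overload costs an extra factor of about $\sqrt J$.

### 1.3 Literature Review

**Demand Learning with Reusable Resources.** JSS is the closest work, and we know of no later improvement of its network bound. Jia, Shi, and Shen (2024) treat one resource. Chen, Liu, and Hong (2020) learn a price and a service rate for one queue. Chen, Hong, and Liu (2026) obtain nearly tight square-root regret for threshold pricing in one birth–death queue with known service rates. Zhang and Cheung (2022) allocate several reusable resources under an unknown arrival process, in a model without queueing routes.

**Transient Analysis of Queueing Networks.** Our layer-by-layer delay argument follows network calculus (Cruz 1991). That oldest-first service gives delay linear in the depth of an acyclic packet network is due to Adler and Rosén (2005). For cyclic routes we use the product-form theorem of Kelly (1979).

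**Bandit Approaches.** Our index rule is a variant of MOSS (Audibert and Bubeck 2009) with per-arm doubling as in UCB2 (Auer et al. 2002a). We claim no novelty for it as a bandit algorithm. Optimistic LPs come from bandits with knapsacks (Agrawal and Devanur 2014, Badanidiyuru et al. 2018), where consumption is observed immediately. We account for delayed observations as in Joulani et al. (2013), except that our delays are produced by the policy. Theorem 3 uses the change of measure of Auer et al. (2002b). Theorem 4 uses the moment-matching method of Lepski et al. (1999) and Cai and Low (2011).

## 2 Problem Formulation

There are $I$ resources, and resource $i$ has $c_i$ identical servers. Each product has a known route. The menu $\mathcal X\subset[0,1]^J$ has size $X$, with $2\le X\le T$. Period $t$ is the interval $(t-1,t]$, and the network starts empty.

At the start of a period the firm posts some $\mathbf x\in\mathcal X$, or a turn-off price that stops all demand. Under $\mathbf x$, requests for the products arrive as independent Poisson processes. A request for product $j$ under $\mathbf x$ has *class* $k=(\mathbf x,j)$, rate $\alpha_k=\alpha_j(\mathbf x)$, and price $p_k=x_j$.

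Service times are independent, with laws that depend on the class and the resource. They are observed when they end. Let $m_{ki}$ be the mean total service time of a class-$k$ customer at resource $i$, which is zero off her route. The revenue rate and the offered loads are
$$r(\mathbf x)=\sum_j x_j\alpha_j(\mathbf x),\qquad \rho_i(\mathbf x)=\frac1{c_i}\sum_j\alpha_j(\mathbf x)\,m_{(\mathbf x,j)i}.$$

A customer's price is *booked* when she enters and *collected* only if she finishes by time $T$. Let $Y^\pi$ be the expected revenue collected by policy $\pi$. A *pricing-only* policy admits every request. A policy *with admission* observes every request and may decline it.

Service is non-idling and non-preemptive. The order is first-come-first-served (FCFS). Where stated, we also allow *oldest-first*, which gives priority to the customer who entered the network earliest.

**Assumption 1.** *(Scale.) We have $\alpha_k\le1$ and $\sum_j\alpha_j(\mathbf x)\le\Lambda$ for a known $\Lambda\in[1,J]$. Every service time $S$ satisfies $\mathbb ES\ge\underline m$ and $\mathbb Ee^{S/s}\le2$ for known constants $0<\underline m\le1\le s$.*

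This assumption holds throughout, and $\Lambda=J$ is always valid. It covers exponential times with means in $[\underline m,s/2]$. The letters $C$ and $c$ denote positive constants that depend at most on $\underline m$ and $s$. The next two assumptions are used only where stated.

**Assumption 2.** *(Acyclic routes.) The directed graph joining consecutive resources of each route has no cycle.*

The *layer* of a resource is then the number of resources on a longest path ending at it, and $L$ is the largest layer. Put $\kappa=2^L$ under FCFS and $\kappa=L$ under oldest-first.

**Assumption 3.** *(No overload.) For some $\delta\in[0,1)$, we have $\rho_i(\mathbf x)\le1-\delta$ for all $i$ and $\mathbf x$.*

The stability assumption of JSS is the case $\delta>0$. We write $\iota=6\ln(2IJXT)$, and $T_{\mathbf x}$ for the number of periods in which $\mathbf x$ is posted.

## 3 Regret, Relaxed Regret, and LP Benchmark

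Let $Y^*$ be the supremum of $Y^\pi$ over policies that know the parameters and have the same controls as the learner. Define $\mathrm{Regret}(\pi,T)=Y^*-Y^\pi$.

**An LP based upper bound.** Let $\theta$ range over probability distributions on $\mathcal X$, and define
$$v=\max_{\theta,z}\Big\{\sum_kp_kz_k:\ \ 0\le z_k\le\theta_{\mathbf x}\alpha_k\ \ \forall k=(\mathbf x,j),\quad \sum_km_{ki}z_k\le c_i\ \ \forall i\Big\}.\tag{1}$$
Let $r^*=\max_{\mathbf x}r(\mathbf x)$. Under Assumption 3 the capacity constraints are redundant. Then $v=r^*$, which is the benchmark of JSS.

**Proposition 1.** *Every policy, with or without admission, satisfies $Y^\pi\le Tr^*$. Under Assumption 2 it also satisfies $Y^\pi\le Tv+Js\ln(1+2JT)$.*

**Definition 1.** *The relaxed regret of $\pi$ is $Tv-Y^\pi$.*

Our upper bounds are proved through the relaxed regret. Our lower bounds hold for the regret itself. Complete proofs are in the appendices.

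## 4 Bandit Algorithms

### 4.1 RNRM-AGG

Let $\hat r_n(\mathbf x)$ be the average revenue booked in the first $n$ periods under $\mathbf x$. Set
$$n_0=T/X,\qquad w=\sqrt{\Lambda/n_0},\qquad\beta(n)=w\,(n_0/n)^{3/4}.$$

> **Algorithm 1: RNRM-AGG (pricing-only).**
> 1. *Warm-up Phase.* Post each price for a batch of one period.
> 2. *Learning Phase.* Choose $\mathbf x$ maximizing $\hat r_n(\mathbf x)+\beta(n)$, where $n$ is the number of periods spent on $\mathbf x$ so far. Post it for a batch of $n$ more periods. Repeat until the horizon ends.

The *paused* version posts the turn-off price after each batch until the network is empty at the end of a period. Both versions use at most $X\log_2(4T)$ batches, and neither needs to know $\delta$.

**Proposition 2.** *The prices $\mathbf x_1,\dots,\mathbf x_T$ of RNRM-AGG satisfy*
$$\mathbb E\sum_t\big(r^*-r(\mathbf x_t)\big)\le56\sqrt{\Lambda XT}+\Lambda X.$$

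### 4.2 RNRM-LP

Suppose Assumption 2 holds and the firm knows a number $\rho\ge1$ that bounds all offered loads. Put $\phi(n)=\min\{1,\sqrt{\iota/n}\}$, with $\phi(0)=1$. At the start of period $t$ we form two kinds of estimates.

- **Demand.** Let $n_t(\mathbf x)$ count the earlier periods under $\mathbf x$, and let $\hat\alpha_k$ be the average number of class-$k$ requests in them. Set $\alpha_k^+=\min\{1,\hat\alpha_k+2\phi(n_t(\mathbf x))\}$. If $n_t(\mathbf x)<\iota$, set $\alpha_k^+=1$.
- **Service.** Let $N_t(k)$ be the largest $n\le T$ such that the first $n$ admitted class-$k$ customers have all left. For $i$ on their route, let $\hat m_{ki}$ be their average service time. Let $m_{ki}^\pm$ be $\hat m_{ki}\pm2s\phi(N_t(k))$, clipped to $[\underline m,s]$. If $N_t(k)<\iota$, set $m^-_{ki}=\underline m$ and $m^+_{ki}=s$. Off the route, set $m^\pm_{ki}=0$.

Using an initial segment of the admitted customers avoids a bias toward short service times.

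**Proposition 3.** *With probability at least $1-T^{-2}$, for all $t$, all $k=(\mathbf x,j)$, and all $i$,*
$$\alpha_k\le\alpha_k^+\le\alpha_k+4\phi(n_t(\mathbf x)),\qquad m_{ki}^-\le m_{ki}\le m_{ki}^+\le m_{ki}^-+4s\phi(N_t(k)).\tag{2}$$

> **Algorithm 2: RNRM-LP (with admission).** Set $\varepsilon=\min\{1,\sqrt{\kappa\rho\iota X/T}\}$. In each period:
> 1. Solve (1) with $(\alpha^+,m^-)$ in place of $(\alpha,m)$, obtaining $(\theta,z)$.
> 2. Compute the throttles $\gamma_k=\min_i m^-_{ki}/m^+_{ki}$, where $i$ ranges over the route of $k$.
> 3. Draw $\mathbf x\sim\theta$ and post it. Admit each class-$k$ request with probability $q_k=(1-\varepsilon)\gamma_kz_k/(\theta_{\mathbf x}\alpha_k^+)$, where $0/0=0$.

## 5 Performance Analysis

### 5.1 High Probability Bound for Sojourn Times

Consider a policy that, in each period, uses the past to choose a price distribution $\theta$ and admission probabilities $q_k$. Its admitted loads are $u_i(\mathbf x)=c_i^{-1}\sum_{k=(\mathbf x,j)}q_k\alpha_km_{ki}$. For $\delta\in[0,1)$ and $\rho\ge1$, call the period *$(\delta,\rho)$-safe* if
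$$\max_{\mathbf x}u_i(\mathbf x)\le\rho\quad\text{and}\quad\sum_{\mathbf x}\theta_{\mathbf x}u_i(\mathbf x)\le1-\delta\qquad\text{for all }i.$$
To define sojourn times, let service continue after $T$ with no new arrivals.

**Proposition 4.** *Suppose Assumption 2 holds, with either service order. With probability at least $1-2T^{-2}$, either some period is not $(\delta,\rho)$-safe, or every admitted customer leaves within time*
$$D=C\kappa\rho\iota\min\{1/\delta,\sqrt T\}.$$

*Proof Sketch.* The work admitted in any time window exceeds capacity by little. This limits how much delay each layer can add. □

For routes with cycles we use a different bound. Call the network a *Kelly network* if service is FCFS and exponential, with rates $\mu_i(\mathbf x)$ that do not depend on the product. This is the service model of JSS, with arbitrary routes.

**Proposition 5.** *Suppose a Kelly network satisfies Assumption 3 with $\delta>0$. If it starts empty under a fixed price, the expected number of customers at any fixed time is at most*
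$$B=\frac2\delta\Big(\sum_ic_i+I\ln\frac4\delta\Big).$$

### 5.2 Regret Bounds of RNRM-AGG and RNRM-LP

**Theorem 1.** *Suppose Assumption 3 holds.*

*(a) Under Assumption 2, with either service order, the regret of RNRM-AGG is at most*
$$56\sqrt{\Lambda XT}+\Lambda X+C\Lambda\kappa\iota\min\{1/\delta,\sqrt T\}.$$

*(b) In a Kelly network with $\delta>0$ and routes of at most $\ell$ visits, the regret of paused RNRM-AGG is at most*
$$56\sqrt{\Lambda XT}+C\Lambda\ell BX\ln(4T).$$

For a stable menu, both bounds are at most $56\sqrt{JXT}$ plus a term logarithmic in $T$. In part (b) that term is polynomial in the network size and $1/\delta$. If total demand is bounded, the leading term does not depend on $J$. Part (a) also covers critical load, $\delta=0$.

**Theorem 2.** *Suppose Assumption 2 holds and all offered loads are at most $\rho$. With either service order, the regret of RNRM-LP is at most $CJ\sqrt{\kappa\rho\iota XT}$.*

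*Proof Sketch.* Throttling makes every period $(\varepsilon,\rho)$-safe, so observations return within time $D=O(\kappa\rho\iota/\varepsilon)$. The margin costs $\varepsilon JT$, estimation costs $O(J\sqrt{\iota XT})$, and delay costs $O(D)$ for each of the $JX$ classes. □

### 5.3 Regret Lower Bounds

In all instances below, each product has its own resource with one exponential server. Assumption 1 holds with $\underline m=1/2$ and $s=10$, so all constants are absolute.

**Theorem 3.** *Fix $\Lambda\in[1,J]$ and any menu $\mathcal X\subset[1/2,1]^J$. Every policy, with or without admission, has regret at least $\sqrt{\Lambda XT}/32-\Lambda$ on some instance whose loads are at most $1/2$.*

Theorems 1 and 3, with $\Lambda=J$, answer the question of JSS: the correct dependence is $\sqrt J$. Under overload, the dependence on $J$ in Theorem 2 is necessary up to logarithms.

**Theorem 4.** *Let $J\ge C$, $X\ge C\ln J$, $T\ge CX\ln J$, and $\Lambda=J$. Fix any menu $\mathcal X\subset[1/2,1]^J$. Every policy with admission has regret at least $cJ\sqrt{XT/\ln J}$ on some instance whose loads are at most $2$.*

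*Proof Sketch.* A request is worth admitting only if it earns more per unit of work than the customers it displaces. The value of a price is therefore a sum of positive parts, and such a sum is hard to estimate. □

Finally, admission control cannot be removed from Theorem 2.

**Theorem 5.** *For $J=\Lambda=2$, a fixed menu of three prices, and $T\ge C$, every pricing-only policy has regret at least $cT^{2/3}$ on some instance whose loads are at most $2$.*

*Proof Sketch.* One price is useful only at the end of the horizon, but the firm must decide early whether to plan for it. Testing it early has a constant cost per period. □

## 6 Conclusion

The cost of learning scales as $\sqrt J$ when every price is stable. It scales as $J$, up to logarithms, when the firm must also ration capacity. We have not shown that the factors $\kappa$ and $\rho$ in Theorem 2 are necessary, and RNRM-LP may change its price every period. An upper bound matching Theorem 5, and the duration-dependent payment model, are left for future work.

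## References

- Adler, M., Rosén, A. (2005). Tight bounds for the performance of Longest-in-System on DAGs. *J. Algorithms*.
- Agrawal, S., Devanur, N. (2014). Bandits with concave rewards and convex knapsacks. *EC*.
- Audibert, J.-Y., Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Auer, P., Cesa-Bianchi, N., Fischer, P. (2002a). Finite-time analysis of the multiarmed bandit problem. *Machine Learning*.
- Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R. (2002b). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Badanidiyuru, A., Kleinberg, R., Slivkins, A. (2018). Bandits with knapsacks. *J. ACM*.
- Cai, T., Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.
- Chen, X., Hong, G., Liu, Y. (2026). Queueing-aware learning for multi-price dynamic pricing. arXiv:2612.02534.
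- Chen, X., Liu, Y., Hong, G. (2020). An online learning approach to dynamic pricing and capacity sizing in service systems. arXiv:2009.02911.
- Cruz, R. (1991). A calculus for network delay, Parts I and II. *IEEE Trans. Inform. Theory*.
- Jia, H., Shi, C., Shen, S. (2022). Online learning and pricing for network revenue management with reusable resources. *NeurIPS*.
- Jia, H., Shi, C., Shen, S. (2024). Online learning and pricing for service systems with reusable resources. *Oper. Res.* 72, 1203–1241.
- Joulani, P., György, A., Szepesvári, C. (2013). Online learning under delayed feedback. *ICML*.
- Kelly, F. (1979). *Reversibility and Stochastic Networks*. Wiley.
- Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- Zhang, X., Cheung, W. C. (2022). Online resource allocation for reusable resources. arXiv:2212.02855.

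## A Technical Results in Section 3

*Proof of Proposition 1.* Expected booked revenue is at most $Tr^*$, which gives the first claim.

Let $b_{ki}$ be the expected number of class-$k$ services started at $i$ by time $T$. Given its class, a service time is independent of the history at its start. The services started at $i$ therefore have expected total length $\sum_km_{ki}b_{ki}$.

This total length is at most $c_i(T+S_i)$, where $S_i$ is the longest of these services. At most $JT$ services start at $i$ in expectation, so $\mathbb Ee^{S_i/s}\le1+2JT$. By Jensen's inequality,
$$\sum_km_{ki}b_{ki}\le c_iT',\qquad T'=T+s\ln(1+2JT).$$
Let $z_k$ be the expected number of class-$k$ customers who finish by $T$, divided by $T'$. Choose a distribution with $\theta_{\mathbf x}\ge\mathbb ET_{\mathbf x}/T$. Then $(\theta,z)$ is feasible in (1), so $Y^\pi\le T'v$. Finally, $v\le J$. **Q.E.D.**

## B Technical Results in Section 4

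*Proof of Proposition 2.* Draw in advance an i.i.d. sequence of one-period booked revenues for each price. Put $e_{\mathbf x,n}=|\hat r_n(\mathbf x)-r(\mathbf x)|$. The sum of $n$ revenues is compound Poisson, and its second and fourth cumulants are at most $n\Lambda$. Hence
$$\mathbb Ee_{\mathbf x,n}\le w(n_0/n)^{1/2},\qquad\mathbb Ee_{\mathbf x,n}^4\le\frac{n\Lambda+3n^2\Lambda^2}{n^4}\le4w^4(n_0/n)^2.$$
Below, $n$ ranges over powers of two. We use $(y-a)^+\le y^4/a^3$ for $y\ge0$ and $a>0$, together with
$$\sum_{n<n_0}(n/n_0)^{1/4}\le7,\qquad\sum_{n\ge n_0}(n_0/n)^{1/2}\le4,\qquad\sum_{n\ge n_0}n_0/n\le2.$$

Let $\mathbf x^*$ be a best price and set $Z=\sup_n(e_{\mathbf x^*,n}-\beta(n))^+$. Use fourth moments for $n<n_0$ and first moments otherwise:
$$\mathbb EZ\le\sum_{n<n_0}4w(n/n_0)^{1/4}+\sum_{n\ge n_0}w(n_0/n)^{1/2}\le32w.$$
The index of $\mathbf x^*$ is always at least $r^*-Z$. So a price $\mathbf x$ chosen at count $n$ satisfies
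$$r^*-r(\mathbf x)\le Z+e_{\mathbf x,n}+\beta(n).$$
Its batch lasts at most $n$ periods, and each pair $(\mathbf x,n)$ is chosen at most once. We bound the expected contributions separately.

- The term $Z$ contributes at most $32wT$.
- For $n<n_0$, the other two terms contribute at most $X\sum_{n<n_0}2n\beta(n)\le14wT$.
- For $n\ge n_0$, we have $e_{\mathbf x,n}+\beta(n)\le2w+e_{\mathbf x,n}^4/w^3$. This contributes at most $2wT+X\sum_{n\ge n_0}4wn(n_0/n)^2\le10wT$.

The warm-up costs at most $\Lambda X$, and $wT=\sqrt{\Lambda XT}$. **Q.E.D.**

*Proof of Proposition 3.* A service time $S$ has mean $m\le s$ by Jensen's inequality. Expanding the exponential and using Assumption 1 gives
$$\mathbb Ee^{uS/s}\le1+um/s+u^2\qquad(|u|\le1).\tag{3}$$
So the centered log moment generating function of $S/s$ is at most $u^2$ for $|u|\le1$. The same holds for a Poisson variable with mean at most $1$. For $n\ge\iota$, Chernoff's bound with $u=\pm\sqrt{\iota/n}$ shows that an average of $n$ copies misses its mean by more than $2\phi(n)$ with probability at most $2e^{-\iota}$.

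For each class, draw in advance the request counts of successive periods and the service times of successive admitted customers. Every estimate is an average of the first $n\le T$ entries of one such sequence. A union bound gives failure probability at most $2(I+1)JXTe^{-\iota}\le T^{-2}$. Clipping preserves (2), and for counts below $\iota$ it holds by definition. **Q.E.D.**

## C Technical Results in Section 5

### C.1 Congestion Bounds

*Proof of Proposition 4.*

**Admitted work.** Fix $i$. Let $W_t$ be the total service time at $i$ of the customers admitted in period $t$, divided by $c_i$. Set $W_t=0$ if period $t$ is unsafe. Put
$$b=s^2/\underline m,\qquad\eta=\max\{\delta,T^{-1/2}\}/(4b\rho).$$
Condition on the past, including all service times of earlier customers. In a safe period with price $\mathbf x$, the variable $W_t$ is compound Poisson. By (3), its log moment generating function at $\eta$ is at most
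$$y=u_i(\mathbf x)\eta(1+b\eta)\le2\rho\eta\le1.$$
We have $e^y\le1+y(1+2\rho\eta)$ and $(1+b\eta)(1+2\rho\eta)\le1+4b\rho\eta$. Averaging over $\mathbf x\sim\theta$ gives
$$\mathbb E\big[e^{\eta(W_t-1)}\mid\text{past}\big]\le\exp(-\delta\eta+4b\rho\eta^2)\le e^{1/T}.$$
This also holds in unsafe periods. Hence, for any block of consecutive periods, $\sum_t(W_t-1)$ exceeds $\sigma=\iota/\eta$ with probability at most $e^{1-\iota}$.

There are at most $IT^2$ pairs of a resource and a block. Some service time exceeds $s\iota$ with probability at most $2IJTe^{-\iota}$. So, with probability at least $1-2T^{-2}$, none of these events occurs. Assume this, and assume all periods are safe. Then customers admitted in any time window of length $h$ bring at most $c_i(h+2+\sigma)$ work to resource $i$.

**Induction over layers.** We bound by $D_l$ the time from admission to departure from any resource of layer at most $l$. Start with $D_0=0$. Tag a customer who is admitted at time $a$, joins a layer-$l$ resource $i$ at $a_1\le a+D_{l-1}$, and starts service there at $a_2$.

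Call a customer *senior* if she is the tagged customer or has priority over her at $i$. Every senior customer was admitted by time $a'$, where $a'=a_1$ under FCFS and $a'=a$ under oldest-first.

Suppose $a_2>a_1$. Let $[a_0,a_2)$ be the longest interval ending at $a_2$ during which some senior customer is always waiting at $i$. Then $a_0\le a_1$, and all servers are busy on this interval. Services under way at $a_0$ supply at most $c_is\iota$ work. Every other service in the interval belongs to a senior customer who joined $i$ at or after $a_0$. She was therefore admitted in $[a_0-D_{l-1},a']$. Comparing the work done with the work available gives
$$a_2-a_0\le s\iota+(a'-a_0+D_{l-1})+2+\sigma.$$
Thus $a_2\le a'+D_{l-1}+\sigma+2+s\iota$, which is also true if $a_2=a_1$.

Put $\omega=\sigma+2+2s\iota$. We may take $D_l=2D_{l-1}+\omega$ under FCFS and $D_l=D_{l-1}+\omega$ under oldest-first. In both cases $D_L\le\kappa\omega\le D$. **Q.E.D.**

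*Proof of Proposition 5.* We use Kelly (1979, Section 3.1). It states that an open network with Poisson arrivals, fixed routes, class-independent exponential FCFS service, and loads below one has a stationary law. Under this law the counts $n_i$ at the resources are independent, with probabilities proportional to
$$w_i(n)=\prod_{h=1}^n\frac{\rho_i(\mathbf x)c_i}{\min\{h,c_i\}}\le e^{c_i-\delta n}.$$
Write $\nu$ for the stationary law. Stationarity gives $\nu(\text{empty})\,\mathbb P_{\text{empty}}(\mathbf n(t)=\mathbf n)\le\nu(\mathbf n)$. Hence $\mathbb P_{\text{empty}}(\mathbf n(t)=\mathbf n)\le\prod_iw_i(n_i)$, and
$$\mathbb E\exp\Big(\frac\delta2\sum_in_i(t)\Big)\le\prod_i\frac{e^{c_i}}{1-e^{-\delta/2}}\le e^{\sum_ic_i}(4/\delta)^I.$$
Jensen's inequality completes the proof. **Q.E.D.**

### C.2 Upper Bounds

The total number $A$ of requests is stochastically dominated by a Poisson variable with mean $\Lambda T$. By Cauchy–Schwarz,
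$$\mathbb E[A\mathbf 1_E]\le C\Lambda\qquad\text{whenever }\mathbb P(E)\le4T^{-2}.\tag{4}$$

*Proof of Theorem 1.* (a) Every period is $(\delta,1)$-safe. On the event of Proposition 4, only customers admitted after $T-D$ can be unfinished at $T$. By (4), expected booked revenue exceeds $Y^\pi$ by at most $\Lambda D+C\Lambda$. Now apply Propositions 1 and 2.

(b) Let the paused algorithm run beyond the horizon until it has sold for $T$ periods. Proposition 2 applies to these selling periods. There are at most $M=X\log_2(4T)$ batches. Each starts with an empty network and has a length fixed at its start.

By Proposition 5, each batch leaves at most $B$ customers in expectation. Each of them has expected remaining work at most $s\ell$. Some server works whenever the network is nonempty, so each pause has expected length at most $1+s\ell B$. The selling periods pushed beyond $T$ therefore cost at most $\Lambda M(1+s\ell B)$.

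The customers present at $T$ all belong to one batch. For each batch started before $T$, apply Proposition 5 at the earlier of $T$ and the end of that batch. Summing over batches bounds the expected number of unfinished customers by $MB$. Adding these two losses to Proposition 2 proves the claim. **Q.E.D.**

*Proof of Theorem 2.* If $\varepsilon=1$, the trivial bound $JT$ suffices. Assume $\varepsilon<1$.

**One period.** Suppose (2) holds in period $t$. Put $g_k=z_k\alpha_k/\alpha_k^+$. The expected number of class-$k$ admissions, given the past, is
$$f_k=\theta_{\mathbf x}q_k\alpha_k=(1-\varepsilon)\gamma_kg_k.$$
Since $g_k\le z_k$ and $\gamma_km_{ki}\le m^-_{ki}$, we get $\sum_kf_km_{ki}\le(1-\varepsilon)c_i$. So the period is $(\varepsilon,\rho)$-safe.

The LP solved in this period is a relaxation of (1), so $\sum_kp_kz_k\ge v$. Moreover,
$$z_k-g_k\le4\theta_{\mathbf x}\phi(n_t(\mathbf x)),\qquad g_k-f_k=\varepsilon g_k+f_k(\gamma_k^{-1}-1),\qquad\gamma_k^{-1}-1\le\frac{4s}{\underline m}\phi(N_t(k)).$$
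Using $p_k\le1$ and $\sum_kg_k\le J$, we obtain
$$v-\sum_kp_kf_k\le\varepsilon J+4J\sum_{\mathbf x}\theta_{\mathbf x}\phi(n_t(\mathbf x))+\frac{4s}{\underline m}\sum_kf_k\phi(N_t(k)).\tag{5}$$
We now sum over $t$ and take expectations. Periods in which (2) fails add at most $J/T$ in total.

**Demand estimation.** Since $\mathbf x_t\sim\theta$, the middle term of (5) contributes
$$4J\,\mathbb E\sum_t\phi(n_t(\mathbf x_t))\le4J\,\mathbb E\sum_{\mathbf x}\big(1+2\sqrt{\iota T_{\mathbf x}}\big)\le4JX+8J\sqrt{\iota XT}.$$

**Service estimation.** Take $D=C\kappa\rho\iota/\varepsilon$ and $Q=\lceil2(D+1)+\iota\rceil$. Requests of one class have intensity at most $1$. By Chernoff's bound, more than $Q$ of them fall in $(t-1-D,t]$ with probability at most $e^{-\iota}$. Combine a union bound with Propositions 3 and 4. Outside an event of probability at most $4T^{-2}$, all sojourn times are at most $D$ and all these window counts are at most $Q$.

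On this good event, suppose the $h$-th admitted class-$k$ customer enters in period $t$. The first $h-Q$ entered by time $t-1-D$, and so have left by time $t-1$. Thus $N_t(k)\ge\min\{T,h-Q\}$.

Let $a_{tk}$ count the class-$k$ admissions in period $t$, and let $A_k=\sum_ta_{tk}$. On the good event,
$$\sum_ta_{tk}\phi(N_t(k))\le Q+2\sqrt{\iota A_k}+A_k\sqrt{\iota/T}.$$
The conditional mean of $a_{tk}$ is $f_k$. There are $JX$ classes, and $\sum_k\mathbb EA_k\le JT$. By Cauchy–Schwarz and (4), the last term of (5) contributes at most $C(JXQ+J\sqrt{\iota XT})$.

**Total regret.** Unfinished customers cost at most $JD+CJ$. Proposition 1 adds at most $CJ\iota$. The regret is therefore at most
$$C\Big(\varepsilon JT+J\sqrt{\iota XT}+\frac{JX\kappa\rho\iota}{\varepsilon}\Big)\le CJ\sqrt{\kappa\rho\iota XT}.$$
**Q.E.D.**

### C.3 Lower Bounds

*Proof of Theorem 3.* Give every server rate $2$. In the null instance, let $\alpha_j(\mathbf x)=\Lambda/(4Jx_j)$, so every price has revenue rate $\Lambda/4$. Choose $\mathbf x^*$ with $\mathbb E_0T_{\mathbf x^*}\le T/X$. The alternative multiplies the demand rates at $\mathbf x^*$ by $1+\epsilon$, where $\epsilon=\frac12\sqrt{X/(\Lambda T)}\le\frac12$. All demand rates are at most $\Lambda/J$.

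By the chain rule, the relative entropy of the null history with respect to the alternative is at most
$$\frac TX\cdot\frac\Lambda2\big(\epsilon-\ln(1+\epsilon)\big)\le\frac1{16}.$$
Pinsker's inequality gives $\mathbb E_1T_{\mathbf x^*}\le T/X+T/4\le3T/4$. So $Y^\pi\le\Lambda T(1+3\epsilon/4)/4$ under the alternative.

Now post $\mathbf x^*$ throughout. Queue $j$ starts empty, so its mean length is at most its stationary mean $\alpha_j/(2-\alpha_j)\le\alpha_j$. Hence $Y^*\ge\Lambda T(1+\epsilon)/4-\Lambda$. The regret is at least $\Lambda T\epsilon/16-\Lambda$. **Q.E.D.**

*Remark.* This bound also holds under the change-of-rates assumption of JSS. Take $\Lambda=J$, $\mathcal X\subset[0.99,1]^J$, and $T$ large enough that $\epsilon\le0.01$. All demand rates then lie in $[0.25,0.256]$, and at these loads their assumption permits differences of $0.007$.

The last two proofs use the following facts.

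**Lemma 1.** *Consider one exponential server with predictable arrival intensity at most $1$ and mean service times in $[1/2,5]$. Let $V$ be its workload. Let $\bar V$ be the fluid workload obtained by feeding in work at its conditional mean rate.*

1. *$\mathbb E\sup_{t\le T}|V(t)-\bar V(t)|\le C\sqrt T$.*
2. *For any set of customers present at $T$ that is determined by the observed history, its expected size is at most twice its expected remaining work.*
3. *If $H_k$ counts class-$k$ completions by $T$ and $m_k$ is their mean service time, then $\sum_km_k\mathbb EH_k\le T$.*

*Proof.* The two cumulative inputs differ by a martingale of variance at most $50T$. The reflection map from net input to workload is $2$-Lipschitz in the supremum norm. Doob's inequality gives part 1. Part 2 follows from memorylessness. For part 3, class-$k$ completions have intensity $1/m_k$ while that class is in service. **Q.E.D.**

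*Proof of Theorem 4.* Put $d=\lfloor J/2\rfloor$. Let $K$ be the smallest even integer with $K\ge4\ln(64d)$, and set
$$n=\Big\lceil\frac{64T}{X-1}\Big\rceil,\qquad\epsilon=\sqrt{\frac K{4n}}.$$
For $C$ large, the hypotheses give $n\le T/16$ and $\epsilon\le1/4$.

**Instances.** Call products $1,\dots,d$ *test* products and $d+1,\dots,2d$ *anchor* products. A remaining product has no demand. Fix a reference price $\mathbf x^0\in\mathcal X$.

- Under $\mathbf x^0$, each product $j\le2d$ has rate $1/(2x^0_j)$ and mean service time $4x^0_j$. Its load is $2$.
- Under $\mathbf x\ne\mathbf x^0$, anchors have no demand. Test product $j$ has rate $1/(4x_j)$ and mean service time $4x_j(1-\epsilon\xi_{\mathbf xj})$, where $\xi_{\mathbf xj}\in[-1,1]$ is unknown.

Write $F_{\mathbf x}=\sum_{j\le d}\max\{\xi_{\mathbf xj},0\}$.

**Priors.** Lemma 1 of Cai and Low (2011), with Bernstein's approximation theorem, gives symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ with two properties. Their first $K$ moments agree, and $\int|\xi|\,d\nu_1-\int|\xi|\,d\nu_0\ge c/K$. Put $a_h=\int\max\{\xi,0\}\,d\nu_h$ and $g=a_1-a_0$. By symmetry, $g\ge c/(2K)$.

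Let $\Pi_h$ be $\nu_h^{\otimes d}$ conditioned on $|F-da_h|\le dg/4$. By Chebyshev's inequality, this condition fails with probability at most $4/(dg^2)$. That is at most $1/64$ for $J\ge C$.

**Indistinguishability.** Consider the requests for one test product during $n$ periods under one price $\mathbf x\ne\mathbf x^0$, marked with all their service times. Their rate $\alpha$ is at most $1/2$. Let $\mathcal L_\xi$ be the likelihood ratio of these data relative to $\xi=0$.

If $f_y$ is the exponential density with mean $1-y$, then $\int f_yf_{y'}/f_0=1/(1-yy')$. Averaging over the Poisson number of requests gives
$$\mathbb E_{\xi=0}[\mathcal L_\xi\mathcal L_{\xi'}]=\psi(\xi\xi'),\qquad\psi(u)=\exp\Big(\frac{n\alpha\epsilon^2u}{1-\epsilon^2u}\Big)=\sum_{h\ge0}\psi_hu^h.$$
All $\psi_h$ are nonnegative, and $\psi(e)\le e^{2n\epsilon^2}=e^{K/2}$. Therefore
$$\mathbb E_{\xi=0}\Big(\int\mathcal L_\xi\,d(\nu_1-\nu_0)\Big)^2=\sum_{h>K}\psi_h\Big(\int\xi^h\,d(\nu_1-\nu_0)\Big)^2\le4e^{-K}\psi(e)\le4e^{-K/2}.$$
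The two mixtures are thus within total variation $e^{-K/4}\le1/(64d)$. Sum over the $d$ products and account for the two conditionings. The data from $n$ periods under $\Pi_0$ and under $\Pi_1$ are within total variation $3/64$.

Under $\mathbb P_0$, draw all vectors $\xi_{\mathbf x}$ independently from $\Pi_0$. Choose $\mathbf x^*\ne\mathbf x^0$ with $\mathbb E_0T_{\mathbf x^*}\le T/(X-1)$. Then $\mathbb P_0(T_{\mathbf x^*}>n)\le1/64$. Under $\mathbb P_1$, draw $\xi_{\mathbf x^*}$ from $\Pi_1$ instead.

Draw each price's data in advance. The event $\{T_{\mathbf x^*}>n\}$ depends on the data of $\mathbf x^*$ only through its first $n$ periods. Hence $\mathbb P_1(T_{\mathbf x^*}>n)\le1/16$, and
$$\mathbb E_1T_{\mathbf x^*}\le n+T/16\le T/8.\tag{6}$$

**Revenue of the learner.** Fix an instance drawn under $\mathbb P_1$. Put $\bar F=d(a_0+g/4)\le d$ and $F^*=F_{\mathbf x^*}$. Then $F^*-\bar F\in[dg/2,dg]$, and all other $F_{\mathbf x}$ are at most $\bar F$.

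Each class with demand satisfies $p_k=m_k/4+\epsilon\xi_kp_k$, where $\xi_k=0$ under $\mathbf x^0$. By Lemma 1(3) and $\mathbb EH_k\le\alpha_k\mathbb ET_{\mathbf x}$, the test products earn at most
$$\frac{dT}4+\frac\epsilon4\sum_{\mathbf x\ne\mathbf x^0}F_{\mathbf x}\mathbb ET_{\mathbf x}\le\frac{dT}4+\frac\epsilon4\Big(\bar F\,(T-\mathbb ET_{\mathbf x^0})+(F^*-\bar F)\,\mathbb ET_{\mathbf x^*}\Big).$$
The anchors earn at most
$$d\min\Big\{\frac T4,\frac{\mathbb ET_{\mathbf x^0}}2\Big\}=\frac{dT}4-\frac d2\Big(\frac T2-\mathbb ET_{\mathbf x^0}\Big)^+.$$
Since $\epsilon\bar F/4\le d/2$, adding the two bounds gives
$$Y^\pi\le\frac{dT}2+\frac\epsilon4\Big(\frac{\bar FT}2+(F^*-\bar F)\,\mathbb ET_{\mathbf x^*}\Big).$$

**Revenue under full information.** Alternate between $\mathbf x^0$ and $\mathbf x^*$, and admit all anchor requests. For a test product with $\xi=\xi_{\mathbf x^*j}>0$, admit every request under $\mathbf x^*$, and admit with probability $(1+\epsilon\xi)/2$ under $\mathbf x^0$. For the other test products, admit exactly the requests made under $\mathbf x^0$.

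Each of the $2d$ resources receives mean work $2$ in every pair of periods, so its fluid workload is bounded. Each pair of periods books expected revenue $d+\epsilon F^*/4$. By Lemma 1,
$$Y^*\ge dT/2+\epsilon F^*T/8-Cd\sqrt T.$$
The regret is therefore at least
$$\frac\epsilon4(F^*-\bar F)\Big(\frac T2-\mathbb ET_{\mathbf x^*}\Big)-Cd\sqrt T\ge\frac{\epsilon dg}4\Big(\frac T4-\mathbb ET_{\mathbf x^*}\Big)-Cd\sqrt T.$$
By (6), its average under $\mathbb P_1$ is at least $\epsilon dgT/32-Cd\sqrt T$. We have $\epsilon g\ge c\sqrt{X/(T\ln J)}$. When $X/\ln J$ exceeds a large enough constant, the first term is at least twice the second. **Q.E.D.**

*Proof of Theorem 5.* Put $\epsilon=T^{-1/3}\le1/32$. The mean service times are $2$ at resource 1 and $1/2$ at resource 2. Two instances, labeled $+$ and $-$, have the following demand rates.

| Price | Product 1 | Product 2 |
|---|---|---|
| $\mathbf x^1=(1,1)$ | $1$ | $0$ |
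| $\mathbf x^2=(1/2,1/2)$ | $1/2$ | $1/4\pm4\epsilon$ |
| $\mathbf x^3=(1,1/2)$ | $1/2$ | $1/8$ |

Product 2 earns $b=1/8\pm2\epsilon$ per period under $\mathbf x^2$, and $1/16\le b$ under $\mathbf x^3$.

**Revenue of the learner.** The fluid workload $\bar V$ of resource 1 rises by one in a period under $\mathbf x^1$. It is constant under $\mathbf x^2$ and $\mathbf x^3$, and does not rise under the turn-off price. Let $\tau\le T$ be the first integer with $\bar V(\tau)\ge T-\tau$. Let $t_h$ count the periods under $\mathbf x^h$ up to $\tau$. Then
$$T-\tau\le\bar V(\tau)\le t_1\le\tau-t_2-t_3,\qquad\text{so}\qquad T-\tau\le\frac{T-t_2-t_3}2.$$

Minimality of $\tau$ gives $\bar V(\tau)\le T-\tau+1$. Under FCFS, customers who arrive by $\tau$ have remaining work $(V(\tau)-T+\tau)^+$ at time $T$. By Lemma 1, all but $C\sqrt T$ of them finish, in expectation.

Resource 1 completes at most $T/2$ services in expectation. At least $\mathbb Et_2/2-C\sqrt T$ of these pay only $1/2$. So product 1 earns at most $T/2-\mathbb Et_2/4+C\sqrt T$. Product 2 earns at most $\mathbb E[bt_2+t_3/16+b(T-\tau)]$. Since $b/2=1/16\pm\epsilon\le1/8$,
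$$Y^\pi_\pm\le\frac{(1+b)T}2-\frac{\mathbb E_\pm t_2}8\mp\epsilon\,\mathbb E_\pm t_3+C\sqrt T.$$

**Revenue under full information.** In instance $+$, post $\mathbf x^1$ for $\lfloor T/2\rfloor$ periods and then $\mathbf x^2$. By Lemma 1, all but $C\sqrt T$ of the early customers finish, in expectation. This policy earns at least $(1+b)T/2-C\sqrt T$.

In instance $-$, post $\mathbf x^3$ throughout. This earns at least $9T/16-C\sqrt T=(1+b)T/2+\epsilon T-C\sqrt T$. The two regrets therefore sum to at least
$$\frac{\mathbb E_+t_2}8+\epsilon\big(\mathbb E_+t_3+T-\mathbb E_-t_3\big)-C\sqrt T.$$

**Change of measure.** The instances differ only in one Poisson rate under $\mathbf x^2$. The relative entropy between their histories up to $\tau$ is thus at most $C\epsilon^2\mathbb E_+t_2$.

If this bound exceeds $1/2$, then $\mathbb E_+t_2\ge c\epsilon^{-2}$. Otherwise Pinsker's inequality gives $\mathbb E_-t_3-\mathbb E_+t_3\le T/2$, so the second term above is at least $\epsilon T/2$. In both cases the sum of the regrets is at least $cT^{2/3}-C\sqrt T$. **Q.E.D.**
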